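\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\N}{\mathcal N}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\br}{\bm r}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\mg}{mg}

\title{Optimal estimation of Gaussian polytrees with unknown skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns any Gaussian polytree on $d$
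variables to within $\eps$ in KL divergence from $O(d\log d/\eps)$ samples, and
returns a polytree. It needs no knowledge of the skeleton, no bound on the
in-degree or the condition number, and no faithfulness. Earlier efficient
algorithms with this rate handled directed trees, or polytrees of bounded
in-degree whose skeleton is supplied. We prove a lower bound that matches up to
a constant factor, already for trees. The same construction closes the
logarithmic gap for non-realizable tree learning, where the sample complexity is
$\Theta(d^2\log d/\eps^2)$.
\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution through a directed acyclic
graph (DAG). Among the simplest such networks are directed trees, in which a
variable has at most one parent. Polytrees allow any number of parents, provided
that the underlying undirected graph, the skeleton, has no cycle. They can
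therefore express several independent causes of one effect, which trees cannot.
This has a computational price. The maximum likelihood tree is a maximum
spanning tree \cite{CL68}, whereas finding the maximum likelihood polytree is
NP-hard for discrete data \cite{Das99}.

Suppose that we observe samples from $P=\N(0,\Sigma)$ and want a model that is
close to $P$ in KL divergence. There are three natural problems.
\begin{enumerate}
\item (Realizable polytrees) $P$ is Markov to an unknown polytree. How many
samples does an efficient algorithm need?
\item (Realizable trees) $P$ is Markov to an unknown directed tree. Is this
special case any easier?
\item (Non-realizable trees) $P$ is arbitrary. How many samples does it take to
compete with the best tree?
\end{enumerate}
Wang, Gao, Tai, Aragam and Bhattacharyya \cite{WGT24}, and independently Gayen,
Kale and Sen \cite{GKS24}, determined the sample complexities of the last two
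problems up to a factor $\log d$. For the first, the guarantee in
\cite[Appendix~B.5]{WGT24} assumes that the true skeleton is given and that the
in-degree is bounded. It adapts a result for discrete variables by Choo, Yang,
Bhattacharyya and Canonne \cite{CYBC24}, who asked whether polytrees are
computationally hard to learn in the realizable setting. To our knowledge, the
best polynomial-time guarantee for all Gaussian polytrees has been the generic
one: the sample covariance matrix, which is not a polytree model, succeeds with
$O(d^2/\eps)$ samples.

\subsection{Our Contributions}

The rates below are for success probability $2/3$. Precise statements are in
Section~\ref{sec:main}.

\paragraph{Realizable Polytrees}
For every Gaussian polytree,
\begin{equation}\label{eq:rate}
n=O\Big(\frac{d\log d}{\eps}\Big)
\end{equation}
samples suffice to find, in polynomial time, a polytree distribution within
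$\eps$ of $P$ (Theorem~\ref{thm:ub}). The constant is absolute. This is our main
result. It extends the realizable theorem of \cite{WGT24} from in-degree one to
arbitrary in-degree at the same rate, and answers the Gaussian version of the
question in \cite{CYBC24}.

\paragraph{Realizable Trees}
Any estimator needs $\Omega(d\log d/\eps)$ samples, even for trees
(Theorem~\ref{thm:lb}). The bound in \cite{WGT24,GKS24} was $\Omega(d/\eps)$.
Thus \eqref{eq:rate} is optimal, and trees and polytrees have the same sample
complexity up to a constant.

\paragraph{Non-realizable Trees}
We raise the lower bound from $\Omega(d^2/\eps^2)$ to
$\Omega(d^2\log d/\eps^2)$ (Theorem~\ref{thm:lb2}). This matches the upper bound
in \cite[Theorem~3.1]{WGT24}.\footnote{The introduction of \cite{GKS24} states an
upper bound in which the logarithm is added to $d^2/\eps^2$. By
Theorem~\ref{thm:lb2}, it has to be a factor.}

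\subsection{Other Related Work}

\paragraph{Learning Polytrees}
Rebane and Pearl \cite{RP87} proposed to compute the Chow--Liu tree and then
orient it. Lou, Hu and Li \cite{LHL25} analyze this method for Gaussians whose
edge correlations are bounded away from $0$ and $\pm1$. Optimal rates for exact
recovery under strong tree-faithfulness are in \cite{WGT24,GWA25}. For discrete
variables, \cite{BGG24} extends \cite{CYBC24} to agnostic learning and chordal
skeletons, still with a given skeleton and bounded in-degree. For arbitrary
scores, \cite{HSS26} gives exponential-time exact algorithms and multiplicative
approximations.

\paragraph{Sample Complexity of Distribution Learning}
Finite-sample guarantees for Chow--Liu on discrete trees are due to
\cite{BGPV21,DP21}, and in that setting the factor $\log d$ is known to be
necessary \cite{BGPV21}. Guarantees free of the condition number have been
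obtained for other Gaussian families \cite{KKMM20,DKY25}.

Several of our ingredients have precedents. Daskalakis and Pan \cite{DP21}
analyze Chow--Liu by sorting edges into layers according to their strength.
Orienting first only the edges whose direction can be certified is the strategy
of \cite{CYBC24}, and a dynamic program over the orientations of a known skeleton
appears in \cite{BGG24}. Our marking step resembles the degree test for planted
cliques \cite{Kuc95}. Our pursuit step is a variant of orthogonal matching
pursuit, and its analysis builds on the comparison with a restricted run used by
Tropp and Gilbert \cite{TG07}.

\section{Preliminaries and Tools}

\paragraph{Preliminary Notions}
Constants in $O(\cdot)$ and $\lesssim$ are absolute. Let $V=[d]$ with $d\ge2$,
and let $X\sim P=\N(0,\Sigma)$ with $\Sigma$ positive definite. We write
$\rho_{ab}$ for the correlation of $X_a$ and $X_b$, or $\rho_e$ when $e=\{a,b\}$,
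and $\sd$ for standard deviation.

\paragraph{Graphical Definitions}
A \emph{polyforest} is a DAG whose skeleton is a forest, and a \emph{polytree} is
a connected polyforest. A \emph{directed tree} is a polytree with in-degrees at
most one. Paths and connectivity refer to the skeleton. An interior vertex of a
path is a \emph{collider} if both of its path edges point into it. Deleting an
edge $u\to v$ from a polytree leaves a \emph{tail side}, containing $u$, and a
\emph{head side}, containing $v$.

\paragraph{Gaussian Bayesian Networks}
$P$ is Markov to a DAG $G$ if
\[
X_v=\sum_{u\in\pa(v)}\beta_{uv}X_u+\eta_v,\qquad \eta_v\sim\N(0,\sigma_v^2),
\]
with independent noises $\eta_v$. Coefficients may vanish, so polyforests and
polytrees define the same class of distributions. For any $G$, let $P_G$ minimize
$\kl PQ$ over the $Q$ that are Markov to $G$. It is obtained by regressing each
variable on its parents, and
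\begin{equation}\label{eq:kl}
\kl P{P_G}=\frac12\sum_v\log\var(X_v\mid X_{\pa_G(v)})-\frac12\log\det\Sigma .
\end{equation}
The following facts come from expanding the variables in terms of the noises.
Part (c) is Wright's path rule; see \cite{LHL25}.

\begin{fact}\label{fact}
Let $P$ be Markov to a polytree and have unit variances.
\begin{enumerate}
\item[(a)] Fix an edge $u\to v$. Variables on its tail side are linear
combinations of tail-side noises. For $z$ on its head side, $X_z-\rho_{zu}X_u$ is
a combination of head-side noises. Hence a combination of tail-side variables
that is uncorrelated with $X_u$ is independent of the head side. Also, distinct
edges entering a connected set from outside have mutually independent tail sides.
\item[(b)] $\beta_{uv}=\rho_{uv}$ and
$\sigma_v^2+\sum_{u\in\pa(v)}\rho_{uv}^2=1$.
\item[(c)] $\rho_{ab}=0$ if the path from $a$ to $b$ has a collider. Otherwise
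$\rho_{ab}$ is the product of the correlations of the edges of this path.
\end{enumerate}
\end{fact}

\paragraph{Samples and Scores}
Fix a batch of $N$ samples. For a linear combination $Y$ of the coordinates of
$X$, the bold letter $\by\in\mathbb R^N$ denotes its vector of observed values
divided by $\sqrt N$. The sample correlation is
$\wh\rho_{ab}=\ip{\bx_a}{\bx_b}/(\|\bx_a\|\|\bx_b\|)$. Let $\Pi_S$ be the
orthogonal projection onto the span of $\{\bx_a:a\in S\}$, and let
$\Pi_S^\perp=I-\Pi_S$. The \emph{score} of a parent set $S$ for $b$ is
\[
\ell(b\mid S)=\log\|\Pi_S^\perp\bx_b\| .
\]
Smaller scores are better.

\section{Learning Polytree-structured Gaussians}\label{sec:main}

\subsection{Distribution Learning Upper Bounds}

There are three obstacles. First, a variable may have near copies, among which
marginal correlations cannot identify the true endpoint of an edge. Second, when
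$\sigma_v$ is tiny, a parent of $v$ may be essential although its correlation
with $v$ is undetectable, and replacing a parent by a near copy may be very
costly. Third, a vertex may have many parents whose joint effect matters,
although no two of them form a detectable collider.

Algorithm~\ref{alg:main} collects near copies into groups, which turn out to be
directed subtrees of the true polytree. It then uses only true adjacencies
\emph{between groups}, each at most once, so that its output is a polyforest.
Endpoints and the remaining directions are chosen by score.

Split the sample into four batches of size $N=\lfloor n/4\rfloor$. For a large
absolute constant $C_0$, put
\[
\tau=\frac{C_0\log(d/\delta)}{N},\qquad\gamma=\sqrt\tau,\qquad\lambda=2000 .
\]
Ties are broken by a fixed order.

\begin{algo}[\texttt{Group-Pursuit}]\label{alg:main}\leavevmode
\begin{enumerate}
\item \textbf{Grouping (batch 1).} Scan the pairs with
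$|\wh\rho_{ab}|\ge\lambda\gamma$ in decreasing order of $|\wh\rho_{ab}|$. As in
Kruskal's algorithm, accept a pair if it joins two different components.
\begin{enumerate}
\item An accepted pair with $\wh\rho_{ab}^2\ge0.99$ is a \emph{merge}. Singletons
and components created by merges are \emph{clusters}. Maximal clusters are
\emph{groups}. For $a\ne b$ in one group, $\mg(a,b)$ is the merge that first puts
them in a common cluster.
\item Any other accepted pair is a \emph{link} between two groups, of
\emph{weight} $\wh\rho_{ab}^2$.
\item For a group $h$ with $m_h$ links, put $W_h=3\sqrt{m_h\tau}$ and
$\wh\mu_h(z)=\max_{y\in h}|\wh\rho_{zy}|$.
\end{enumerate}

\item \textbf{Marking (batch 2).} For each group $h$, let its links lead to the
groups $g_1,\dots,g_{m_h}$, with endpoints $z_i\in g_i$. For each $b\in h$,
compute $s_i=\operatorname{sign}(\wh\rho_{bz_i})/\|\bx_{z_i}\|$ from batch 1, and
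then
\[
T_{b,j}=\Big\langle s_j\Pi_h^\perp\bx_{z_j},\ \sum_{i\ne j}s_i\bx_{z_i}\Big\rangle
\]
from batch 2. \emph{Mark $g_j$ for $h$} if $|T_{b,j}|>\sqrt{m_h\tau}$ for some
$b$.

\item \textbf{Pursuit (batch 3).} A \emph{run} in a group $h$ has a target
$b\in h$ and a current set $S$. It repeats the following.
\begin{enumerate}
\item Put $\br=\Pi_S^\perp\bx_b/\|\Pi_S^\perp\bx_b\|$, and find $z\notin h\cup S$
maximizing
\[
\phi(z)=\frac{|\ip{\bx_z}{\br}|}{\|\bx_z\|}-\wh\mu_h(z).
\]
\item Stop if there is no such $z$ or if $\phi(z)\le\lambda\gamma$. Otherwise
\emph{select} the group of $z$ for $h$, and add that whole group to $S$.
\end{enumerate}
For all $a\ne b$ in $h$, perform the \emph{pair run} $(a,b)$, which has target
$b$ and starts from $\{a\}$. For all $b\in h$, perform the \emph{root run} of
$b$, which starts from the union of the groups marked for $h$.

\item \textbf{Rounding (batch 4).} For disjoint sets $D_1,\dots,D_k$, define
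$\mathrm{Round}(b;D_1,\dots,D_k)$ as follows. Write
$\Pi_{D_1\cup\dots\cup D_k}\bx_b=\sum_j\bm f_j$ with $\bm f_j$ in the range of
$\Pi_{D_j}$. Return $\{z_1,\dots,z_k\}$, where $z_j$ maximizes
$|\ip{\bx_z}{\bm f_j}|/\|\bx_z\|$ over $z\in D_j$. For each group $h$:
\begin{enumerate}
\item A group selected by a pair run in $h$ is \emph{owned} by the earliest merge
$\mg(a,b)$ among the pair runs $(a,b)$ in $h$ that select it.
\item Let $\mathcal O_{ab}$ consist of the groups selected by the run $(a,b)$ and
owned by $\mg(a,b)$. Put $R_{ab}=\mathrm{Round}(b;\{a\},\mathcal O_{ab})$.
\item Let $\mathcal R_h$ consist of the groups marked or selected for $h$, except
those selected by a pair run in $h$. Put $R_b=\mathrm{Round}(b;\mathcal R_h)$ for
$b\in h$.
\end{enumerate}

\item \textbf{Assembly (batch 4).} Obtain $\wh G$ from
Algorithm~\ref{alg:assemble}. If it is not a polyforest, replace it by the empty
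graph.
\end{enumerate}
\textbf{Output:} $\wh G$ and the model $\wh P$ fitted to it by least squares on
batch 4, with noise variances $\|\Pi^\perp_{\pa_{\wh G}(v)}\bx_v\|^2$.
\end{algo}

Subtracting $\wh\mu_h$ in Step 3 keeps children out of the regression. Up to
sampling error, a variable downstream of $h$ is no more correlated with a
residual than with some variable of $h$. A missing parent is much more correlated
with a small residual.

A link is \emph{free} if neither of its groups is marked or selected for the
other. The free links form a forest on the groups. Algorithm~\ref{alg:assemble}
orients them by dynamic programming. It avoids enumerating parent sets by using
the greedy rule for the knapsack problem \cite{Dan57}.

\begin{algo}[\texttt{Assemble}]\label{alg:assemble}\leavevmode
\begin{enumerate}
\item Put $F(\{b\},b)=0$. For a merge of clusters $B,B'$ (in either order) and
$b\in B$, put
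\[
F(B\cup B',b)=F(B,b)+\min_{a\in B,\ b'\in B'}
\big\{\ell(b'\mid R_{ab'})+F(B',b')\big\}.
\]
The minimizers for $F(h,b)$ give a parent set to each vertex of
$h\setminus\{b\}$.

\item Hang each tree of free links from an arbitrary group, so that a group has
\emph{lower} neighbours and at most one \emph{upper} neighbour. A \emph{plan} for
$h$ gives parent sets to all vertices in $h$ and in the groups below it. Its cost
is the sum of their scores. Working upwards, compute for each $h$ and
$\iota=0,1$ a plan $\mathrm{Plan}_\iota(h)$, of cost $M_\iota(h)$, as follows.
\begin{enumerate}
\item The \emph{available} groups are the lower neighbours and, if $\iota=1$, the
upper neighbour. For an available $g$, let $w_g$ be the weight of its link to
$h$. Put $\Delta_g=M_0(g)-M_1(g)$ if $g$ is lower and $\Delta_g=0$ if it is
upper.
\item Let $b\in h$, and let $Z$ consist of vertices from distinct available
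groups. The plan $(b,Z)$ uses the minimizers for $F(h,b)$ and gives $b$ the
parents $R_b\cup Z$. For each lower neighbour $g$, it uses $\mathrm{Plan}_0(g)$
if $Z$ meets $g$, and $\mathrm{Plan}_1(g)$ otherwise.
\item Try the plan $(b,\emptyset)$ for every $b\in h$.
\item For every $b\in h$ and every vertex $p$ of an available group, put
$S=R_b\cup\{p\}$, and let $q(z)$ be the squared cosine of the angle between
$\Pi_S^\perp\bx_b$ and $\Pi_S^\perp\bx_z$. For each available $g\not\ni p$, let
$z_g$ maximize $q$ on $g$, and put $\omega_g=q(z_g)/2-\Delta_g$. List the groups
with $\omega_g>0$ and $w_g\le W_h$ in decreasing order of $\omega_g/w_g$. Let $J$
be the shortest prefix of total weight at least $W_h$, or the whole list if there
is none. Try the plan $(b,\{p\}\cup\{z_g:g\in J\})$.
\item If $\iota=1$, also try $\mathrm{Plan}_0(h)$. Keep the cheapest plan tried.
\end{enumerate}
\end{enumerate}
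\textbf{Output:} the union of $\mathrm{Plan}_0(h)$ over the topmost groups $h$.
\end{algo}

\begin{theorem}\label{thm:ub}
There is an absolute constant $C$ with the following property. Let $P$ be a
Gaussian distribution that is Markov to a polytree, and let
$\eps,\delta\in(0,1)$. Given
\[
n\ge C\,\frac d\eps\log\frac d\delta
\]
i.i.d.\ samples from $P$, Algorithm~\ref{alg:main} returns a polyforest $\wh G$
and a Gaussian $\wh P$ Markov to it such that, with probability at least
$1-\delta$,
\[
\kl P{P_{\wh G}}\le\kl P{\wh P}\le\eps .
\]
The algorithm uses $O(nd^2+d^5)$ real arithmetic operations, counting
comparisons, square roots and logarithms.
\end{theorem}

The proof is in Appendix~\ref{app:ub}. We show that the total score of $\wh G$
exceeds that of the true noises by at most $O(d\tau)$, and that any polyforest
with this property has KL error $O(d\tau)$.

\subsection{Distribution Learning Lower Bounds}

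The hard instances in \cite{WGT24} hide one bit in each of $d/3$ independent
blocks. We hide a random perfect matching, which carries order $\log d$ bits per
vertex. In both theorems, $d$ exceeds an absolute constant, $0<\eps\le1/4$, and
an estimator must succeed with probability at least $2/3$ for every $P$ in the
stated class. The proofs are in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
For Gaussians that are Markov to a directed tree, $\Omega(d\log d/\eps)$ samples
are needed to find a polyforest $\wh G$ with $\kl P{P_{\wh G}}\le\eps$. The same
bound holds for finding an arbitrary distribution $\wh P$ with
$\kl P{\wh P}\le\eps$.
\end{theorem}

\begin{theorem}\label{thm:lb2}
For arbitrary Gaussians, $\Omega(d^2\log d/\eps^2)$ samples are needed to find a
directed tree $\wh T$ with $\kl P{P_{\wh T}}\le\min_T\kl P{P_T}+\eps$, where $T$
ranges over directed trees.
\end{theorem}

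\section{Comparison and Discussion}

One might hope to obtain Theorem~\ref{thm:ub} by passing the Chow--Liu tree to an
algorithm for a known skeleton. This fails at every sample size, as we prove in
Appendix~\ref{app:cl}.

\begin{lemma}\label{lem:cl}
For all $d\ge5$ and $n\ge2$, there is a Gaussian polytree $P$ of in-degree two
such that, with probability at least $1-3/(d-1)$, every orientation $G$ of the
Chow--Liu tree of $n$ samples has $\kl P{P_G}>1$.
\end{lemma}

Another route is to recover the structure exactly, which takes
$\Theta(\log d/c^2)$ samples under $c$-strong tree-faithfulness \cite{WGT24}.
Theorem~\ref{thm:ub} does not involve $c$. When $c^2\ll\eps/d$, the distribution
of a polytree can thus be learned efficiently from fewer samples than its
structure.

We have not optimized the constants or the running time, and we make no claim
about practical performance. The in-degree of $\wh G$ may exceed that of the true
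polytree. Our bounds match for $d^{-O(1)}\le\delta\le1/3$, and we leave open the
best dependence on smaller $\delta$. The original question of \cite{CYBC24}, for
discrete variables, is not settled by our argument, which relies on the product
rule in Fact~\ref{fact}(c).

\appendix

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

\subsection{Preliminaries}

Let $P$ be Markov to the polytree $G^*$. Edges, paths and parents refer to $G^*$
unless stated otherwise. Rescaling coordinates changes neither the decisions of
the algorithm nor its KL error, so we assume unit variances.

We fix $C_0$ first and then $C$. The hypothesis on $n$ gives $d\tau\le c_0\eps$,
where the absolute constant $c_0$ can be made as small as needed by increasing
$C$. We say that an event holds \emph{w.h.p.}\ if, conditionally on the earlier
batches, it fails with probability at most $(\delta/d)^{20}$. We use at most
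$10d^4$ such events, so all of them hold with probability at least $1-\delta$.
The lemmas are asserted on this intersection.

\begin{lemma}\label{lem:conc}
In each batch, for all $S'\subseteq S\subseteq V$ and all linear combinations
$Y,Y'$ of $X_S$,
\begin{align}
|\ip{\by}{\by'}-\cov(Y,Y')|&\le\tfrac1{10}\sqrt{|S|\tau}\,\sd(Y)\sd(Y'),
\label{eq:conc}\\
\big|\|\Pi_{S'}^\perp\by\|^2-\var(Y\mid X_{S'})\big|
&\le\tfrac1{10}\sqrt{|S|\tau}\,\var(Y\mid X_{S'}).\label{eq:schur}
\end{align}
In particular $|\|\bx_a\|-1|\le\gamma$ and $|\wh\rho_{ab}-\rho_{ab}|\le\gamma$.
For $a\ne b$, the ratio $(1-\wh\rho_{ab}^2)/(1-\rho_{ab}^2)$ lies in
$[0.99,1.01]$.
\end{lemma}

\begin{proof}
The singular values of an $N\times s$ standard Gaussian matrix lie within
$\sqrt s+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$
\cite[Theorem~II.13]{DS01}. Apply this to the whitened samples of $X_S$, with
$s=|S|$ and $t=\sqrt{sN\tau}/50\ge\sqrt s$. There are at most $d^s$ sets of size
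$s$, so \eqref{eq:conc} holds for all $S$ w.h.p. For \eqref{eq:schur}, apply
\eqref{eq:conc} to the variance of $Y-Y''$ and minimize over combinations $Y''$
of $X_{S'}$. The remaining claims follow from the cases $|S|\le2$ and the
identity $1-\wh\rho_{ab}^2=\|\Pi_{\{a\}}^\perp\bx_b\|^2/\|\bx_b\|^2$.
\end{proof}

The lemma is uniform, so it also applies to sets and coefficients chosen from the
data. Population variances are then computed with these choices held fixed.

\subsection{Grouping}

A \emph{bridge} is an edge of $G^*$ between different groups.

\begin{lemma}\label{lem:group}\leavevmode
\begin{enumerate}
\item[(a)] Every cluster induces a directed tree in $G^*$, whose edges have
$\rho_e^2\ge0.98$.
\item[(b)] If $a,b$ lie in different groups, then $\rho_{ab}^2\le0.991$, and so
$|\rho_{ab}|\le0.996$.
\item[(c)] Two groups joined by a link of weight $w$ are joined by a bridge $e$,
and $\rho_e^2\le2w$. A bridge between unlinked groups has
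$|\rho_e|\le(\lambda+1)\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on the merges. Let $\{a,b\}$ merge the connected clusters
$B$ and $B'$. Then $|\rho_{ab}|\ge0.99$. If $y$ is interior to the path from $a$
to $b$, then $|\rho_{ab}|\le|\rho_{ay}\rho_{yb}|$. So, say,
$\rho_{ay}^2\ge|\rho_{ab}|$, and
\[
1-\rho_{ay}^2\le1-|\rho_{ab}|\le(1-\rho_{ab}^2)/1.99 .
\]
Lemma~\ref{lem:conc} gives $|\wh\rho_{ay}|>|\wh\rho_{ab}|$, so $y$ is already in
the cluster of $a$. Hence the path lies in $B\cup B'$, which is therefore
connected. The unique edge $e$ between $B$ and $B'$ lies on this path, so
$\rho_e^2\ge\rho_{ab}^2\ge0.98$. By Fact~\ref{fact}(b), no vertex has two such
incoming edges.

(b) Such a pair has $\wh\rho_{ab}^2<0.99$. Apply Lemma~\ref{lem:conc}.

(c) Let $\{a,b\}$ be a link, and suppose its path contains at least two bridges.
By (b) and Fact~\ref{fact}(c), each bridge $e$ on the path has
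$|\rho_{ab}|\le0.996|\rho_e|$. Thus
$|\rho_e|-|\rho_{ab}|\ge0.004(\lambda-1)\gamma>2\gamma$. All these bridges were
scanned before $\{a,b\}$, so $a$ and $b$ were already in one component, a
contradiction. The path therefore has exactly one bridge $e$. It was not scanned
before $\{a,b\}$, so $|\rho_e|\le\sqrt w+\gamma\le\sqrt{2w}$.

Contracting the groups turns the skeleton into a tree, and we have shown that the
links form a subgraph of it. A bridge with $|\rho_e|>(\lambda+1)\gamma$ is
scanned, so its two groups end up connected by links. In a tree, this forces a
link between them.
\end{proof}

Write $g\to h$ if a bridge points from the group $g$ to the group $h$. If its
head is $v$, we say that $g$ \emph{enters at} $v$. By (a), each group has a
\emph{root}, and each of its other vertices $v$ has exactly one parent $p(v)$ in
the group. A root $v$ is \emph{tight} if $\sigma_v^2\le0.001$, and \emph{loose}
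otherwise. Put
\[
k_v=\begin{cases}
|\pa(v)|&\text{if $v$ is not a root,}\\
1+\text{the number of bridges incident to the group of $v$}&\text{if $v$ is a root.}
\end{cases}
\]
Then $\max(1,|\pa(v)|)\le k_v\le d$ and $\sum_vk_v\le4d$. We will lose
$O(k_v\tau)$ in score at $v$.

\subsection{Marking}

\begin{lemma}\label{lem:mark}
Let $h$ be a group with root $v$.
\begin{enumerate}
\item[(a)] If $g$ is marked for $h$, then $g\to h$.
\item[(b)] Take any nonempty family of groups that are linked to $h$, enter at
$v$, and are not marked for $h$. After removing a member with the heaviest link,
the remaining links have total weight at most $W_h$.
\item[(c)] If $v$ is tight and $S$ is the union of the groups marked for $h$,
then $\sigma_v^2+\sum_{u\in\pa(v)\setminus S}\rho_{uv}^2\le0.02$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b$ and $j$. Put $Y=s_jX_{z_j}$ and $Y'=\sum_{i\ne j}s_iX_{z_i}$. Define
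$\xi_i=X_{z_i}$ if $g_i\to h$, and $\xi_i=X_{z_i}-\rho_{z_iy}X_y$ if the bridge
to $g_i$ leaves $h$ at $y$. By Fact~\ref{fact}(a), each $\xi_i$ depends only on
the noises beyond its own bridge. So the $\xi_i$ are independent, with variances
at most one. Hence $\var(Y\mid X_h)\le2$ and $\var(Y'\mid X_h)\le2m_h$.

Given the batch-2 samples of $X_h$, rotation invariance shows that $NT_{b,j}$ is
a sum of $N-|h|$ independent products. Each is the product of a centered Gaussian
pair whose covariance matrix is that of $(Y,Y')$ given $X_h$. By Bernstein's
inequality, w.h.p.
\begin{equation}\label{eq:T}
\Big|T_{b,j}-\frac{N-|h|}N\cov(Y,Y'\mid X_h)\Big|\le\sqrt{m_h\tau}.
\end{equation}

(a) If $h\to g_j$, then $\xi_j$ is independent of $(X_h,Y')$. The conditional
covariance vanishes, so $g_j$ is not marked.

(b) Let $K$ index the linked groups that enter at $v$, let $w_i$ be their link
weights, and take $b=v$. For $i\in K$, every path from $z_i$ to $h$ passes
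through $v$. So $|\rho_{z_iv}|\ge\sqrt{w_i}-\gamma>\gamma$. The sign of $s_i$ is
then correct, and $s_i\rho_{z_iv}\ge0.99\sqrt{w_i}$.

Let $j\in K$. All edges at $v$ inside $h$ point away from $v$. By
Fact~\ref{fact}(c), the variable $X_{z_j}-\rho_{z_jv}X_v$ is therefore
uncorrelated with $X_h$, and with $X_{z_i}$ for $i\notin K$. For
$i\in K\setminus\{j\}$, its covariance with $X_{z_i}$ is
$-\rho_{z_jv}\rho_{z_iv}$. Thus
\[
\cov(Y,Y'\mid X_h)=-s_j\rho_{z_jv}\sum_{i\in K\setminus\{j\}}s_i\rho_{z_iv}.
\]
If $g_j$ is not marked, then \eqref{eq:T} and $|h|/N\le0.01$ give
\begin{equation}\label{eq:unmarked}
\sqrt{w_j}\sum_{i\in K\setminus\{j\}}\sqrt{w_i}\le W_h .
\end{equation}
Taking $g_j$ to be the heaviest member of the family proves (b).

(c) By Lemma~\ref{lem:group}(c), parents in unlinked groups contribute
$O(d\tau)$ to the sum. If some group in $K$ is unmarked, let $g_j$ be the
heaviest one. The other unmarked groups contribute at most $2W_h$, by (b). By
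Fact~\ref{fact}(b) and Lemma~\ref{lem:group}(b),
\[
\sum_{i\in K\setminus\{j\}}2w_i\ge1-0.001-0.991-O(d\tau)\ge0.007 .
\]
So \eqref{eq:unmarked} gives $w_j\lesssim W_h^2$. The total is at most
$0.001+O(\sqrt{d\tau})\le0.02$.
\end{proof}

\subsection{Pursuit}

For a root run in $h$, call a group $g$ \emph{admissible} if $g\to h$. For a pair
run $(a,b)$, require in addition that $g$ enter at the head of an edge of the
path between $a$ and $b$.

\begin{lemma}\label{lem:sound}
Every run selects only admissible groups.
\end{lemma}

\begin{proof}
Condition on batches 1 and 2, and fix a run in $h$. Let $D$ be the union of its
target, its starting set and its admissible groups. For a root run, the starting
set consists of admissible groups by Lemma~\ref{lem:mark}(a).

We compare with auxiliary runs that have the same target and start. The run
$\mathcal A$ maximizes $\phi$ only over vertices of admissible groups. For an
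admissible $g$ outside the starting set, the run $\mathcal A_g$ also excludes
$g$. Within batch 3, these depend only on the samples of $X_D$ and
$X_{D\setminus g}$, respectively. Suppose that a fixed combination $\xi$ of
variance at most one is independent of the variables that an auxiliary run uses.
Then each residual $\br$ of that run satisfies, w.h.p.,
\begin{equation}\label{eq:xi}
|\ip{\bm\xi}{\br}|\le\gamma,
\end{equation}
because the inner product is conditionally a centered Gaussian of variance at
most $1/N$. For each vertex $z$, we use at most two such $\xi$, defined below.

Put $\mu(z)=\max_{y\in h}|\rho_{zy}|$ and $\phi_0(z)=|\ip{\bx_z}{\br}|-\mu(z)$.
By Lemma~\ref{lem:conc}, $|\phi-\phi_0|\le2\gamma$. Suppose the actual run
selects, for the first time, a vertex $z$ outside the admissible groups. Until
then it agrees with $\mathcal A$. Follow the path from $z$ to $h$. Its last
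bridge joins some group $g$ to a vertex $y\in h$. There are three cases.

\emph{Case 1: $g$ is not admissible.} We claim that $X_z=cX_y+\xi$, where
$c\in\{0,\rho_{zy}\}$ and $\xi$ is independent of $X_D$. If the bridge leaves
$h$, this is Fact~\ref{fact}(a).

Otherwise the run is a pair run $(a,b)$, and $y$ is not the head of an edge on
the path between $a$ and $b$. The smallest subtree containing $D$ consists of
that path, the admissible groups and their bridges. None of its edges points into
$y$, and it avoids the tail side of the bridge from $g$. So there are two
possibilities. In the first, all paths from $y$ to $D\setminus\{y\}$ begin with
an edge pointing away from $y$, and Fact~\ref{fact}(c) gives the claim with
$c=\rho_{zy}$. In the second, $y\notin D$ and all these paths begin with the same
edge pointing into $y$. Then $y$ is a collider between $z$ and $D$, and the claim
holds with $c=0$.

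Now \eqref{eq:xi} for $\mathcal A$ gives
$|\ip{\bx_z}{\br}|\le\mu(z)(1+\gamma)+\gamma$. Hence $\phi(z)\le4\gamma$.

\emph{Case 2: $g$ is admissible and $g\subseteq S$.} Let
$\xi=X_z-\mathbb E[X_z\mid X_g]$. It is uncorrelated with $X_g$, and
$D\setminus g$ lies on the head side of the bridge. So $\xi$ is independent of
$X_D$ by Fact~\ref{fact}(a). Since $\Pi_g\br=0$, we have
$\ip{\bx_z}{\br}=\ip{\bm\xi}{\br}$. By \eqref{eq:xi} for $\mathcal A$,
$\phi(z)\le3\gamma$.

\emph{Case 3: $g$ is admissible and is not yet in $S$.} So far the run also
agrees with $\mathcal A_g$. Let the bridge be $u\to y$, and let
$\xi=X_z-\rho_{zu}X_u$. This is independent of the head side, and hence of
$X_{D\setminus g}$. Also $\mu(z)=|\rho_{zu}|\mu(u)$. By \eqref{eq:xi} for
$\mathcal A_g$,
\[
\phi_0(z)\le|\rho_{zu}|\,\phi_0(u)+\gamma .
\]
Since $z\notin g$, we have $|\rho_{zu}|\le0.996$. Since $z$ was selected, we have
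$\phi(u)\le\phi(z)$ and $\phi(z)>0$. Therefore
$\phi(z)\le0.996(\phi(z)+2\gamma)+3\gamma$, and so $\phi(z)\le1250\gamma$.

Each case contradicts $\phi(z)>\lambda\gamma$.
\end{proof}

The \emph{true run} of a non-root $v$ is the pair run $(p(v),v)$. The true run of
a tight root is its root run.

\begin{lemma}\label{lem:complete}
If the true run of $v$ ends with the set $S$, then
$\sum_{u\in\pa(v)\setminus S}\rho_{uv}^2\lesssim k_v\tau\sigma_v^2$.
\end{lemma}

\begin{proof}
Put $U=\pa(v)\setminus S$, $Y=\sum_{u\in U}\rho_{uv}X_u$,
$\theta=\var Y=\sum_{u\in U}\rho_{uv}^2$ and $s^2=\theta+\sigma_v^2$. By
Lemma~\ref{lem:group}(a) or Lemma~\ref{lem:mark}(c), $s^2\le0.02$.

By Lemma~\ref{lem:sound}, $S$ is the union of the starting set and some
admissible groups. Given batches 1 and 2, there are at most $2^{k_v}$ such sets.
For each of them, $X_S$, $Y$ and $\eta_v$ are independent by
Fact~\ref{fact}(a). A Gaussian tail bound shows that
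\[
|\ip{\Pi_S^\perp\by}{\bm\eta_v}|\le\sqrt{k_v\tau}\,\sigma_v\|\Pi_S^\perp\by\|
\]
fails with probability at most $2e^{-k_vN\tau/2}$. So w.h.p.\ it holds for all
these sets at once.

Let $\bm e=\Pi_S^\perp\bx_v=\Pi_S^\perp(\by+\bm\eta_v)$. By \eqref{eq:schur},
$\|\Pi_S^\perp\by\|^2\in[0.99\theta,1.01\theta]$ and $\|\bm e\|\le1.01s$. Thus
\[
\ip{\by}{\bm e}\ge0.99\,\theta-1.01\,s\sqrt{k_v\tau\theta}.
\]
For $u\in U$ we have $\mu(u)=|\rho_{uv}|$, so the stopping rule gives
$|\ip{\bx_u}{\bm e}|\le(|\rho_{uv}|+(\lambda+2)\gamma)\|\bm e\|$. Multiply by
$|\rho_{uv}|$, sum over $U$, and use Cauchy--Schwarz:
\[
\ip{\by}{\bm e}\le1.01\,s\big(\theta+(\lambda+2)\sqrt{k_v\tau\theta}\big).
\]
As $1.01s\le0.15$, the two bounds yield
$\theta\lesssim k_v\tau(\theta+\sigma_v^2)$. Since $k_v\tau\le c_0$, the term in
$\theta$ on the right can be absorbed.
\end{proof}

\subsection{Rounding}

From now on, all vectors come from batch 4. Put $\ell_v^*=\log\|\bm\eta_v\|$. For
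a loose root $v$, let $U_v$ be the set of its parents whose groups are joined to
the group of $v$ by free links. For all other vertices put $U_v=\emptyset$.
Define
\[
S_v^*=\begin{cases}R_{p(v)v}&\text{if $v$ is not a root,}\\
R_v\cup U_v&\text{if $v$ is a root.}\end{cases}
\]

\begin{lemma}\label{lem:round}
For every $v$, $\ell(v\mid S_v^*)\le\ell_v^*+O(k_v\tau)$.
\end{lemma}

\begin{proof}
Let $h$ be the group of $v$. Let $D_1,\dots,D_k$ be the sets in the call to Round
that produces $R_{p(v)v}$ or $R_v$, and let $D$ be their union. These sets are
determined by batches 1--3. By Lemmas~\ref{lem:mark}(a) and \ref{lem:sound}, they
lie on the tail sides of distinct edges entering $v$ (for a non-root) or $h$ (for
a root). In particular $k\le k_v$.

We first show that the set $U=\pa(v)\setminus(D\cup U_v)$ of omitted parents
satisfies
\begin{equation}\label{eq:omit}
\sum_{u\in U}\rho_{uv}^2\lesssim k_v\tau\sigma_v^2 .
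\end{equation}
Suppose $v$ is not a root and its true run selects $g$. Then $g$ enters at $v$.
If a pair run $(a,b)$ in $h$ also selects $g$, its path contains the edge
$p(v)\to v$ by Lemma~\ref{lem:sound}. Clusters are connected, so $\mg(p(v),v)$ is
no later than $\mg(a,b)$. Hence $g\in\mathcal O_{p(v)v}$, and
Lemma~\ref{lem:complete} gives \eqref{eq:omit}.

Suppose $v$ is a root. No pair run in $h$ selects a group that enters at $v$. So
every such group that is marked or selected for $h$ lies in $\mathcal R_h$. If
$v$ is tight, Lemma~\ref{lem:complete} again gives \eqref{eq:omit}. If $v$ is
loose, let $g$ be the group of some $u\in U$. Then $g$ is neither marked nor
selected for $h$. Nor is $h$ marked or selected for $g$, because $g\to h$. A link
between them would be free, and $u\notin U_v$, so there is no link. Thus
$\rho_{uv}^2\lesssim\tau\lesssim\tau\sigma_v^2$, which proves \eqref{eq:omit}.

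Next write $X_v=\sum_j\beta_jX_{u_j}+\zeta$. Here $u_j$ is the parent of $v$ in
$D_j$ and $\beta_j=\rho_{u_jv}$. If $D_j$ contains no parent, take any
$u_j\in D_j$ and $\beta_j=0$. The variables $X_{D_1},\dots,X_{D_k},\zeta$ are
independent. Moreover $\var\zeta\lesssim\sigma_v^2$, either by \eqref{eq:omit} or
because $v$ is loose.

Let $L_j$ be the linear map that sends a vector to the $D_j$-component of its
projection under $\Pi_D$. Then $\bm f_j=\beta_j\bx_{u_j}+L_j\bm\zeta$. Independence
of the blocks and \eqref{eq:conc} give $\|L_j\|\le2$. Condition on the samples of
$X_D$. For each $z\in D_j$, the vector $\Pi_{\{z,u_j\}}L_j\bm\zeta$ is then a
centered Gaussian of rank at most two, with covariance at most
$\|L_j\|^2\var(\zeta)I/N$. So w.h.p.\ its norm is at most
$\gamma\|L_j\|\sd(\zeta)$.

Let $c_j\bx_{z_j}$ be the projection of $\bm f_j$ onto the chosen line, and put
$\bm a_j=c_j\bx_{z_j}-\beta_j\bx_{u_j}$. That line is the closest to $\bm f_j$, so
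$\|L_j\bm\zeta-\bm a_j\|\le\|L_j\bm\zeta\|$. Therefore
\[
\|\bm a_j\|^2\le2\ip{\bm a_j}{L_j\bm\zeta}\le4\gamma\sd(\zeta)\|\bm a_j\| .
\]
By \eqref{eq:conc}, $\var(c_jX_{z_j}-\beta_jX_{u_j})\lesssim\tau\sigma_v^2$.
Together with \eqref{eq:omit} and independence, this shows that
\[
Y=\sum_j(\beta_jX_{u_j}-c_jX_{z_j})+\sum_{u\in U}\rho_{uv}X_u
\]
has variance $O(k_v\tau\sigma_v^2)$. It is uncorrelated with $\eta_v$, and
$X_v-\eta_v-Y$ is a combination of $X_{S_v^*}$. Together, $Y$ and $\eta_v$ involve
at most $3k_v$ coordinates. So \eqref{eq:conc} gives
\[
\|\Pi_{S_v^*}^\perp\bx_v\|^2\le\|\bm\eta_v\|^2+2\ip{\bm\eta_v}{\by}+\|\by\|^2
\le\|\bm\eta_v\|^2\,(1+O(k_v\tau)).\qedhere
\]
\end{proof}

\subsection{Assembly}

We first show that the score is nearly additive over links of small total weight,
whatever their true directions.

\begin{lemma}\label{lem:add}
Let $v$ be a loose root, with group $h$. Let $S$ consist of vertices from
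distinct groups $g\to h$. Let $Z$ consist of vertices from further distinct
groups, linked to $h$ with total weight at most $2W_h$. Let $q(z)$ be the squared
cosine between $\Pi_S^\perp\bx_v$ and $\Pi_S^\perp\bx_z$. Then
\[
\ell(v\mid S\cup Z)=\ell(v\mid S)-\frac12\sum_{z\in Z}q(z)+O(k_v\tau).
\]
\end{lemma}

\begin{proof}
Put $\kappa=\sqrt{k_v\tau}$. For $z\in Z$, let $\alpha_z=|\rho_e|$, where $e$ is
the bridge between $h$ and the group of $z$. By Lemma~\ref{lem:group}(c),
$\sum_z\alpha_z^2\le4W_h\lesssim\kappa$. By Fact~\ref{fact}(c),
$|\rho_{zv}|\le\alpha_z$, and $|\rho_{zz'}|\le\alpha_z\alpha_{z'}$ for $z\ne z'$.

If $e$ enters $h$, then $X_z$ is independent of $X_S$. If $e$ leaves $h$ at $y$,
then $\mathbb E[X_z\mid X_S]=\rho_{zy}\mathbb E[X_y\mid X_S]$. In both cases
$\sd(\mathbb E[X_z\mid X_S])\le\alpha_z$. So the entries of
$\cov(X_Z\mid X_S)-I$ are at most $2\alpha_z\alpha_{z'}$ in absolute value, and
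$|\cov(X_z,X_v\mid X_S)|\le2\alpha_z$. Hence
\[
\|\cov(X_Z\mid X_S)-I\|\lesssim\kappa,\qquad
\|\cov(X_Z,X_v\mid X_S)\|^2\lesssim\kappa .
\]
Also $0.001<\sigma_v^2\le\var(X_v\mid X_S)\le1$, since $S$ contains no descendant
of $v$.

We have $|S\cup Z\cup\{v\}|\le k_v$. By \eqref{eq:schur}, the Gram matrix of the
vectors $\Pi_S^\perp\bx_y$, $y\in\{v\}\cup Z$, is within $O(\kappa)$ of the
conditional covariance matrix in operator norm. After scaling to unit diagonal,
it has the form
\[
\begin{pmatrix}1&c^\top\\c&\Gamma\end{pmatrix},\qquad
\|\Gamma-I\|\lesssim\kappa,\qquad\|c\|^2=\sum_{z\in Z}q(z)\lesssim\kappa .
\]
The difference of the two scores is
$\frac12\log(1-c^\top\Gamma^{-1}c)=-\frac12\|c\|^2+O(\kappa^2)$.
\end{proof}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:assemble} returns a polyforest $\wh G$, and
$\sum_v\ell(v\mid\pa_{\wh G}(v))\le\sum_v\ell_v^*+O(d\tau)$.
\end{lemma}

\begin{proof}
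Inside a group, $\wh G$ has exactly one edge between the two clusters of each
merge, so it is a spanning tree of the group. By Lemmas~\ref{lem:group}(c),
\ref{lem:mark}(a) and \ref{lem:sound}, every other edge of $\wh G$ joins two
groups that are joined by a bridge. It remains to see that each pair $g\to h$ is
used at most once.

Here $h$ is never marked or selected for $g$. If $g$ is selected by a pair run in
$h$, only the one parent set chosen for its owner can use it. If $g$ is otherwise
marked or selected for $h$, only the one chosen set $R_b$ can use it. In the
remaining case the pair can be used only through a free link. The lower group
does not use this link in $\mathrm{Plan}_0$, and $\mathrm{Plan}_0$ is imposed
whenever the upper group uses it. Each parent set takes at most one vertex from
any group. Thus $\wh G$ is a polyforest.

We turn to the score. Suppose that clusters $B,B'$ merge and that the root of the
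directed tree on $B\cup B'$ lies in $B$. The true edge between them then goes
from $B$ to the root of $B'$. So the true tree is one of the choices in the
recursion for $F$. If $v$ is the root of $h$, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:F}
F(h,v)+\ell(v\mid R_v\cup U_v)\le\sum_{y\in h}\big(\ell_y^*+O(k_y\tau)\big).
\end{equation}

Let $\iota(h)=1$ if $h$ has an upper neighbour $g$ with $g\to h$, and let
$\iota(h)=0$ otherwise. Put $M^*(h)=M_{\iota(h)}(h)$. We claim that
\begin{equation}\label{eq:M}
M^*(h)\le F(h,v)+\ell(v\mid R_v\cup U_v)+O(k_v\tau)+\sum_{g\text{ lower}}M^*(g).
\end{equation}
Topmost groups have $\iota(h)=0$. So summing \eqref{eq:M} over all groups and
using \eqref{eq:F} will prove the lemma.

Let $\mathcal K$ be the set of groups that meet $U_v$. They are all available for
$\iota=\iota(h)$, and each lower $g\in\mathcal K$ has $\iota(g)=0$. Since
$M_1\le M_0$ always,
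\begin{equation}\label{eq:lower}
\sum_{g\text{ lower}}M_1(g)+\sum_{g\in\mathcal K}\Delta_g
\le\sum_{g\text{ lower}}M^*(g).
\end{equation}
The cost of a plan $(v,Z)$ is
\[
F(h,v)+\ell(v\mid R_v\cup Z)+\sum_{g\text{ lower}}M_1(g)
+\sum_{g:\,g\cap Z\ne\emptyset}\Delta_g .
\]
If $U_v=\emptyset$, the plan $(v,\emptyset)$ proves \eqref{eq:M}.

Otherwise $v$ is loose. Let $p\in U_v$ lie in the group of $\mathcal K$ with the
heaviest link, and let $J^*$ consist of the other groups of $\mathcal K$. By
Lemma~\ref{lem:mark}(b), $J^*$ has weight at most $W_h$. Consider Step 2(d) for
$b=v$ and this $p$. The set $J$ has weight at most $2W_h$, and
$\sum_J\omega_g\ge\sum_{J^*}\omega_g$. The latter is clear if $J$ is the whole
list. If it is not, let $t>0$ be the last ratio $\omega_g/w_g$ in $J$. Then
\[
\sum_{J^*}\omega_g\le tW_h+\sum_{J^*}(\omega_g-tw_g)
\le tW_h+\sum_J(\omega_g-tw_g)\le\sum_J\omega_g .
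\]
Now apply Lemma~\ref{lem:add} twice, with $S=R_v\cup\{p\}$:
\begin{align*}
\ell(v\mid S\cup\{z_g:g\in J\})+\sum_J\Delta_g
&=\ell(v\mid S)-\sum_J\omega_g+O(k_v\tau)\\
&\le\ell(v\mid S)-\frac12\sum_{u\in U_v\setminus\{p\}}q(u)
+\sum_{J^*}\Delta_g+O(k_v\tau)\\
&=\ell(v\mid R_v\cup U_v)+\sum_{J^*}\Delta_g+O(k_v\tau).
\end{align*}
The inequality also uses that $z_g$ maximizes $q$ on $g$. Substituting this into
the cost of the plan and using \eqref{eq:lower} proves \eqref{eq:M}.
\end{proof}

\subsection{From Scores to KL Divergence}

Let $D_B(P,Q)=-\log\int\sqrt{PQ}$ be the Bhattacharyya distance. For centered
Gaussians, let $\nu_i$ be the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$. Then
\[
D_B(P,Q)=\frac12\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}},\qquad
\kl PQ=\frac12\sum_i(\nu_i-1-\log\nu_i).
\]
Both summands are positive except at $\nu_i=1$, where they vanish to exactly
second order. If $D_B\le1$, all $\nu_i$ lie in a fixed compact subset of
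$(0,\infty)$. Hence
\begin{equation}\label{eq:B}
D_B(P,Q)\le1\quad\Longrightarrow\quad\kl PQ\lesssim D_B(P,Q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We use a standard likelihood ratio argument, as in \cite{BC91}. For a fixed
polyforest $G$, let $\Lambda_G$ be the average of $\log(P/P_G)$ over batch 4.
Then $\mathbb Ee^{-N\Lambda_G/2}=e^{-ND_B(P,P_G)}$. By Markov's inequality,
\begin{equation}\label{eq:LR}
D_B(P,P_G)\le\Lambda_G/2+d\tau
\end{equation}
fails with probability at most $e^{-Nd\tau}$. There are at most $d^{2d}$
polyforests, so w.h.p.\ it holds for all of them.

Take $G=\wh G$, with parent sets $S_v$. Put
\[
Y_v=X_v-\mathbb E[X_v\mid X_{S_v}],\qquad t_v=\var Y_v,\qquad
\wh t_v=\|\Pi_{S_v}^\perp\bx_v\|^2,\qquad\kappa_v^2=(|S_v|+1)\tau .
\]
Then $\sum_v\kappa_v^2\le2d\tau$. Since $Y_v$ is uncorrelated with $X_{S_v}$,
\eqref{eq:conc} gives
\begin{equation}\label{eq:ols}
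\|\by_v\|^2=t_v(1+O(\kappa_v)),\qquad
\|\by_v\|^2-\wh t_v=\|\Pi_{S_v}\by_v\|^2\lesssim\kappa_v^2t_v .
\end{equation}
Let $\psi(t,a)=\frac12(\log t+a/t-1)$. We have $\psi(t,a)\ge\frac12\log a$, and
the difference is $O((a/t-1)^2)$ for $a/t$ near one. By \eqref{eq:ols} and
Lemma~\ref{lem:dp},
\[
\Lambda_{\wh G}
=\sum_v\big[\psi(t_v,\|\by_v\|^2)-\psi(\sigma_v^2,\|\bm\eta_v\|^2)\big]
\le\sum_v\big[\ell(v\mid S_v)-\ell_v^*+O(\kappa_v^2)\big]\le O(d\tau).
\]
Now \eqref{eq:LR} and \eqref{eq:B} give $\kl P{P_{\wh G}}\lesssim d\tau$.

The fitted regression function for $v$ differs from the population one by a
combination of $X_{S_v}$ whose sample vector is $\Pi_{S_v}\by_v$. By
\eqref{eq:conc} and \eqref{eq:ols}, this difference has variance
$e_v\lesssim\kappa_v^2t_v$. Therefore
\[
\kl P{\wh P}-\kl P{P_{\wh G}}
=\sum_v\big[\psi(\wh t_v,t_v+e_v)-\tfrac12\log t_v\big]
\lesssim\sum_v\kappa_v^2\lesssim d\tau .
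\]
So $\kl P{\wh P}=O(c_0\eps)\le\eps$ when $C$ is large enough.

All steps depend on the data only through the four Gram matrices, which take
$O(nd^2)$ operations to form. Steps 1 and 2 of Algorithm~\ref{alg:main} take
$O(d^4)$ operations. There are $O(d^2)$ runs, calls to Round and tried plans. A
run makes at most $d$ rank-one updates of a Schur complement. A call to Round or
a tried plan needs a constant number of matrix factorizations. Each therefore
takes $O(d^3)$ operations, for a total of $O(d^5)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:lb2}}\label{app:lb}

Let $m=\lfloor d/2\rfloor$, and let $\pi$ be a uniform permutation of $[m]$. Let
$A_\pi$ be the adjacency matrix of the matching $\{\{i,m+\pi(i)\}:i\in[m]\}$. For
$r\in\{0,1/2\}$ and $0<t\le1/4$, put
\[
\Sigma_0=(1-r)I+r\mathbf 1\mathbf 1^\top,\qquad P_\pi=\N(0,\Sigma_0+tA_\pi).
\]

\begin{lemma}\label{lem:fano}
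Let $d$ be large and $n\le\log d/(20t^2)$. A forest computed from $n$ samples of
$P_\pi$ contains at least $m/2$ edges of the matching with probability less than
$2/3$.
\end{lemma}

\begin{proof}
Since $\Sigma_0\succeq I/2$, the matrix
$E=t\Sigma_0^{-1/2}A_\pi\Sigma_0^{-1/2}$ has $\|E\|\le1/2$ and
$\|E\|_F^2\le4dt^2$. So $\kl{P_\pi}{\N(0,\Sigma_0)}\le\|E\|_F^2/2\le2dt^2$. The
mutual information $\mathcal I$ between $\pi$ and the sample is thus at most
$2ndt^2$.

Let $j=\lceil m/2\rceil$. A fixed forest contains $j$ edges of the matching with
probability at most
\[
2^d\,\frac{(m-j)!}{m!}\le2^d(m/2)^{-m/2}\le e^{-(d\log d)/5}.
\]
We use Fano's inequality in the following form (see \cite{DW13}): if every fixed
output succeeds with prior probability at most $p$, then any estimator succeeds
with probability at most $(\mathcal I+\log2)/\log(1/p)$. Here this is at most
$1/2+5\log2/(d\log d)<2/3$.
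\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $r=0$ and $t^2=10\eps/d$. Then $P_\pi$ is Markov to any directed tree whose
skeleton contains the matching. By \eqref{eq:kl}, a polyforest $G$ that misses
$k$ edges of the matching has
\[
\kl{P_\pi}{(P_\pi)_G}=-\tfrac k2\log(1-t^2)\ge5k\eps/d .
\]
Error at most $\eps$ forces $k\le d/5\le m/2$. By Lemma~\ref{lem:fano},
$n>d\log d/(200\eps)$. This argument is valid for all $\eps\le d/160$.

Given an arbitrary estimate $\wh P$, let $\wh\pi$ minimize
$\kl{P_{\wh\pi}}{\wh P}$. The Hellinger distance $H=(1-e^{-D_B})^{1/2}$ is a
metric, and $H^2\le D_{\mathrm{KL}}/2$. If $\kl{P_\pi}{\wh P}\le\eps\le1/4$, then
$H^2(P_\pi,P_{\wh\pi})\le2\eps$, and so $D_B(P_\pi,P_{\wh\pi})\le4\eps$. By
\eqref{eq:B}, $\kl{P_\pi}{P_{\wh\pi}}\lesssim\eps$. The matching of $\wh\pi$ is
therefore a polyforest with error $O(\eps)$, and the first part applies after
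rescaling $\eps$ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Take $r=1/2$ and $t=10\eps/d$. By \eqref{eq:kl}, the error of a directed tree $T$
is a constant minus $\sum_{e\in T}f(\rho_e)$, where
$f(\rho)=-\frac12\log(1-\rho^2)$. Matched pairs have correlation $1/2+t$, and all
other pairs have correlation $1/2$. The best trees contain the whole matching.
Since $f'\ge1/2$ on $[1/2,1)$, a tree that misses $k$ of its edges has excess
error at least $kt/2$. Excess at most $\eps$ forces $k\le d/5\le m/2$. By
Lemma~\ref{lem:fano}, $n>d^2\log d/(2000\eps^2)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cl}}\label{app:cl}

Let $X_1,\dots,X_{d-1},\eta$ be independent standard Gaussians, and let
$X_d=X_1+\alpha X_2+\alpha^2\eta$. Fix the samples of the independent variables
and let $\alpha\to0$. Almost surely, the Chow--Liu tree eventually contains
$\{1,d\}$, and contracting this edge gives the Chow--Liu tree of
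$X_1,\dots,X_{d-1}$. By symmetry, the latter contains $\{1,2\}$ with probability
$2/(d-1)$. So for small $\alpha$, with probability at least $1-3/(d-1)$, the
vertices $1$ and $d$ are adjacent and $2$ is adjacent to neither.

Take any orientation $G$ of such a tree. The head of the edge $\{1,d\}$ does not
have $2$ as a parent, so its conditional variance is at least $\alpha^2/2$. Any
other vertex, together with its parents, includes at most one of $1$ and $d$, so
its conditional variance tends to one. Since $\det\Sigma=\alpha^4$,
\eqref{eq:kl} gives $\kl P{P_G}\ge\log(1/\alpha)-\frac12\log2-o(1)$. This exceeds
one for small $\alpha$. \qed

\end{document}
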